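\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{\textsf{Robust SOS-Convex Programs:\\
Exact Relaxations from Gordan's Alternative}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives a short, self-contained proof of the theorem of
Jeyakumar, Li and Vicente-P\'erez that a robust SOS-convex polynomial program
with a robust Slater point has an exact sum-of-squares relaxation. The proof
applies Gordan's alternative for linear inequalities to one compact set of
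polynomials, built from the objective, the constraints and the normalized
squares. Jensen's inequality excludes one alternative, and the other is a
sum-of-squares certificate. The proof does not use Lagrangian duality, a
minimax theorem, the existence of minimizers of convex polynomials, or the
closedness of the sum-of-squares cone. The exact semidefinite programming (SDP)
relaxations under polytopic and restricted ellipsoidal uncertainty follow by a
change of variables.
\end{abstract}

\section{Introduction}

We start from the robust polynomial program
\[
\begin{array}{crl}
(P) & \inf & f(x)\\
    & \text{s.t.} & g_i(x,v_i)\le 0,\ \forall v_i\in\V_i,\ i=1,\ldots,m,
\end{array}
\]
in which the uncertainty sets $\V_i$ are compact and convex, $f$ and
$g_i(\cdot,v_i)$ are SOS-convex polynomials (Definition~\ref{def:sosc}), and
each $g_i(x,\cdot)$ is concave. Lower bounds on its value come from the
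relaxation
\[
(D_k)\qquad \sup_{\mu\in\R,\ \lambda_i\ge0,\ v_i\in\V_i}
\Big\{\mu:\ f+\sum_{i=1}^m\lambda_i g_i(\cdot,v_i)-\mu\in\Sigma^2_k\Big\},
\]
where $\Sigma^2_k$ is the cone of sums of squares of degree at most $k$.

Jeyakumar, Li and Vicente-P\'erez \cite[Theorem 2.3]{JLV} proved that, under
the robust Slater condition, the relaxation is exact and attains its value as
soon as the even number $k$ bounds the degrees of the data. Their result
extends a theorem of Lasserre \cite[Theorem 3.3]{Las} for programs without
uncertainty. It yields exact SDP-relaxations for polytopic uncertainty and for
the restricted ellipsoidal uncertainty of Goldfarb and Iyengar \cite{GI}.

The proof in \cite{JLV} calls on four results in turn. Lagrangian duality
supplies the multipliers $\lambda_i$. The convex-concave minimax theorem
supplies the scenarios $v_i$. The Frank--Wolfe type theorem of Belousov and
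Klatte \cite{BK} gives a minimizer of the Lagrangian. Finally, a lemma of
Helton and Nie \cite[Lemma 8]{HN}, proved by integrating SOS matrix
polynomials, gives a sum of squares from the Taylor expansion at that
minimizer. The same chain appears in \cite[Theorem 3.3]{JV} and, with the
first-order definition of SOS-convexity, in \cite[Theorem 4.1]{CFGLW}.

The closest work to ours is that of Guo, Guo and Li \cite{GGL}, who study
polynomials satisfying an inequality modelled on Lasserre's Jensen inequality
\cite[Theorem 2.6]{Las}. In \cite[Lemma 3.1]{GGL} they combine this inequality
with separation to show that such a polynomial is a sum of squares if it is
nonnegative. That lemma can replace the last two links of the chain. Its proof
needs the closedness of $\Sigma^2_k$, and a perturbation argument when the
separating functional vanishes on the constants. They also obtain alternative
theorems and certificates for universally quantified constraints, with measures
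as multipliers \cite[Theorems 5.1 and 6.1]{GGL}. Earlier alternative theorems
for SOS-convex systems are due to Jeyakumar and Li \cite{JL}.

What we add to this work is a simpler proof, as follows.

\smallskip
I. We put the normalized squares into one compact set with the negatives of the
data, and ask whether its convex hull contains zero. A convex combination equal
to zero is already a finite sum-of-squares certificate, so no limit of
certificates and no measure is needed. A functional that separates the set from
zero is automatically positive at $1=1^2$, so there is no degenerate case.

\smallskip
II. We deduce \cite[Theorem 2.3]{JLV} at full strength, using none of the four
results above. The only tools are Gordan's alternative and Lasserre's
inequality, and we prove each in a few lines.

\smallskip
III. We recover the two SDP-relaxation theorems
\cite[Theorems 3.1 and 3.2]{JLV}, including the existence of a robust solution
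in the polytopic case.

\medskip
\noindent The whole proof of the main theorem is in Section~\ref{sec:sos}.
Section~\ref{sec:sdp} specializes it to affinely parameterized data.

\section{Exact SOS-Relaxations of Robust Programs}\label{sec:sos}

We first fix notation. Let $\R[x]_k$ be the space of real polynomials on $\R^n$
of degree at most $k$, with the Euclidean norm of the coefficient vector. For
even $k$, each element of $\Sigma^2_k$ is a sum of squares of elements of
$\R[x]_{k/2}$, because the leading forms of squares cannot cancel.

\begin{definition}[{\bf SOS-convexity} \cite{HN}]\label{def:sosc}
A polynomial $p$ is SOS-convex if $\nabla^2p=HH^T$ for some matrix $H$, not
necessarily square, with polynomial entries.
\end{definition}

Placing the factors $H$ side by side shows that nonnegative combinations of
SOS-convex polynomials are SOS-convex. Our two lemmas are known. The first is
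the classical alternative of Gordan for a compact set of vectors (see
\cite[Chapter 1]{Cheney}).

\begin{lemma}[{\bf Gordan's alternative}]\label{lem:gordan}
Let $S$ be a nonempty compact subset of a finite-dimensional Euclidean space.
Then $0\in\conv S$, or some linear functional is strictly positive on $S$.
\end{lemma}

\begin{proof}
The convex hull of a compact set in finite dimension is compact, so $\conv S$
has a point $a$ of least norm. For $y\in S$, the function
$t\mapsto\|a+t(y-a)\|^2$ on $[0,1]$ is smallest at $t=0$, whence
$\langle a,y\rangle\ge\|a\|^2$. Thus $a=0$, or $\langle a,\cdot\rangle$ is
strictly positive on $S$.
\end{proof}

The second lemma is Lasserre's. His proof expands $p$ by Taylor's formula and
then applies $L$. Applying $L$ first avoids integrating SOS matrices.

\begin{lemma}[{\bf Jensen's inequality} {\cite[Theorem 2.6]{Las}}]
\label{lem:jensen}
Let $k\ge2$ be even, and let $L$ be a linear functional on $\R[x]_k$ with
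$L(1)=1$ and $L\ge0$ on $\Sigma^2_k$. Put $u:=(L(x_1),\ldots,L(x_n))$. Then
$p(u)\le L(p)$ for every SOS-convex $p\in\R[x]_k$.
\end{lemma}

\begin{proof}
Write $\nabla^2p=HH^T$. The expression $p(u+t(x-u))$ is a polynomial in $t$
with coefficients in $\R[x]_k$. So $\varphi(t):=L\big(p(u+t(x-u))\big)$ may be
differentiated under $L$, and
\begin{align*}
\varphi'(0)&=L\big(\nabla p(u)^T(x-u)\big)=0,\\
\varphi''(t)&=L\big(\|H(u+t(x-u))^T(x-u)\|^2\big)\ge0 .
\end{align*}
Hence $p(u)=\varphi(0)\le\varphi(1)=L(p)$.
\end{proof}

The next statement is a certificate of the kind found in \cite{GGL,JL}. Its
proof contains the idea of this paper. The set $G$ need not be convex, and it
may be empty.

\begin{theorem}[{\bf Sum-of-squares certificate}]\label{thm:cert}
Let $k\ge2$ be even. Let $G\subset\R[x]_k$ be a compact set of SOS-convex
polynomials, all of them strictly negative at some point $\hat x$. Let
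$h\in\R[x]_k$ be SOS-convex and nonnegative on
$\{x: g(x)\le0\ \forall g\in G\}$. Then
\[
h+\sum_j\beta_jp_j\in\Sigma^2_k
\]
for some finite, possibly empty, family of $p_j\in G$ and $\beta_j\ge0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:gordan} in $\R[x]_k$ to the compact set
\[
S:=\{s^2:\ s\in\R[x]_{k/2},\ \|s\|=1\}\ \cup\ \{-h\}\ \cup\ (-G).
\]
Suppose a linear functional $L$ is strictly positive on $S$. Then $L\ge0$ on
$\Sigma^2_k$, and since $1\in S$ we can scale $L$ so that $L(1)=1$.
Lemma~\ref{lem:jensen} gives a point $u$ with $h(u)\le L(h)<0$ and
$g(u)\le L(g)<0$ for all $g\in G$. This contradicts the hypothesis on $h$.

Therefore $0\in\conv S$. That is,
\[
\alpha h+\sum_j\beta_jp_j=\sum_l\gamma_ls_l^2,
\]
where the sums are finite, $p_j\in G$, $s_l\ne0$, and the weights
$\alpha,\beta_j,\gamma_l\ge0$ add up to one. If $\alpha=0$, then evaluation at
$\hat x$ forces every $\beta_j$ to vanish, and $\sum_l\gamma_ls_l^2=0$ then
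forces every $\gamma_l$ to vanish, which is impossible. So $\alpha>0$, and we
divide by it.
\end{proof}

Taking $G=\emptyset$ gives a known fact (see \cite[Corollary 2.3]{JV}).

\begin{corollary}[{\bf The unconstrained case}]\label{cor:free}
An SOS-convex polynomial that is nonnegative on $\R^n$ is a sum of squares.
\end{corollary}

We can now prove the main theorem. As usual, an infeasible maximization problem
has value $-\infty$, and ``$\max$'' asserts attainment whenever the value is
finite.

\begin{theorem}[{\bf Exactness of the SOS-relaxation}
{\cite[Theorem 2.3]{JLV}}]\label{thm:main}
Let $f$ be an SOS-convex polynomial on $\R^n$. For $i=1,\ldots,m$, let
$\V_i\subset\R^{q_i}$ be nonempty, compact and convex, and let
$g_i:\R^n\times\R^{q_i}\to\R$. Assume that $g_i(x,\cdot)$ is concave for each
$x\in\R^n$, and that $g_i(\cdot,v)$ is an SOS-convex polynomial of degree at
most $d_i$ for each $v\in\V_i$. Assume also the robust Slater condition
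\begin{equation}\label{eq:slater}
\exists\,\hat x\in\R^n:\quad
g_i(\hat x,v)<0\quad\forall v\in\V_i,\ i=1,\ldots,m .
\end{equation}
Let $k_0$ be the least even number with
$k_0\ge\max\{\deg f,d_1,\ldots,d_m\}$. Then
\[
\inf(P)=\max(D_{k_0}).
\]
\end{theorem}

\begin{proof}
Put $c:=\inf(P)$. By \eqref{eq:slater}, $c<+\infty$. If $x$ is feasible for
$(P)$ and $(\mu,\lambda,v)$ is feasible for $(D_{k_0})$, then
$f(x)\ge f(x)+\sum_i\lambda_ig_i(x,v_i)\ge\mu$. So $\sup(D_{k_0})\le c$, and it
remains to show that $\mu=c$ is feasible when $c$ is finite.

Let $k:=\max\{k_0,2\}$ and
$G:=\{g_i(\cdot,v): v\in\V_i,\ i=1,\ldots,m\}\subset\R[x]_k$. Each
$g_i(x,\cdot)$ is finite and concave on $\R^{q_i}$, hence continuous. By
interpolation, the coefficients of a polynomial in $\R[x]_k$ are fixed linear
combinations of finitely many of its values. Thus $v\mapsto g_i(\cdot,v)$ is
continuous on $\V_i$, and $G$ is compact. Theorem~\ref{thm:cert} with $h=f-c$
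gives finitely many $v_{ij}\in\V_i$ and $\beta_{ij}\ge0$ such that
\begin{equation}\label{eq:many}
\sigma:=f-c+\sum_{i=1}^m\sum_j\beta_{ij}\,g_i(\cdot,v_{ij})\in\Sigma^2_k .
\end{equation}

Now average the scenarios. Put $\lambda_i:=\sum_j\beta_{ij}$ and
$v_i:=\lambda_i^{-1}\sum_j\beta_{ij}v_{ij}\in\V_i$, taking any $v_i\in\V_i$ if
$\lambda_i=0$. By concavity,
\begin{equation}\label{eq:one}
f-c+\sum_{i=1}^m\lambda_ig_i(\cdot,v_i)\ \ge\ \sigma\ \ge\ 0
\quad\text{on }\R^n .
\end{equation}
The left side is SOS-convex and has degree at most $k_0$. By
Corollary~\ref{cor:free}, it lies in $\Sigma^2_{k_0}$.
\end{proof}

\begin{remark}[{\bf The role of concavity}]
The certificate \eqref{eq:many} requires neither convexity of $\V_i$ nor
concavity of $g_i(x,\cdot)$, as long as the latter is continuous. These two
assumptions reduce the certificate to one scenario per constraint. If each
$g_i(x,\cdot)$ is affine, the first inequality in \eqref{eq:one} is an
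identity, and Corollary~\ref{cor:free} is not needed.
\end{remark}

The proof never asks for a minimizer of $(P)$. The following example shows that
there may be none, so an argument that starts from optimality conditions at a
solution would not cover the theorem.

\begin{example}[{\bf Exactness without a robust solution}]\label{ex}
Let $f(x)=x_1$, let $\V$ be the closed unit disc, and let
\[
g(x,v)=v^{(1)}(x_1-x_2)+2v^{(2)}-x_1-x_2 .
\]
The robust constraint is $\sqrt{(x_1-x_2)^2+4}\le x_1+x_2$, that is,
$x_1,x_2>0$ and $x_1x_2\ge1$. Condition \eqref{eq:slater} holds at $(2,2)$, and
the infimum $0$ is not attained. The relaxation attains the value $0$ at
$\lambda=1/2$ and $v=(-1,0)$, where $f+\lambda g(\cdot,v)$ is the zero
polynomial.
\end{example}

\section{Affine Data \& Exact SDP-Relaxations}\label{sec:sdp}

Throughout this section $f$ is SOS-convex and
\[
g_i(\cdot,v)=g_i^{(0)}+\sum_{r=1}^{q_i}v^{(r)}g_i^{(r)},
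\]
where the $g_i^{(r)}$ are polynomials and $g_i(\cdot,v)$ is SOS-convex for each
$v\in\V_i$. This covers the setting of \cite[Section 3]{JLV}, where
$\V_i\subset\R_+^{t_i}\times\R^{q_i-t_i}$ and $g_i^{(r)}$ is SOS-convex for
$r\le t_i$ and affine for $r>t_i$. Let $k_0$ be the least even number bounding
the degrees of $f$ and of all the $g_i^{(r)}$.

Put $K_i:=\{(\lambda,\lambda v):\lambda\ge0,\ v\in\V_i\}$. The substitution
$(w_i^0,\ldots,w_i^{q_i})=(\lambda_i,\lambda_iv_i)$ shows that $(D_{k_0})$ has
the same feasible values of $\mu$ as the problem
\begin{equation}\label{eq:conic}
\sup_{\mu\in\R,\ w_i\in K_i}\Big\{\mu:\
f+\sum_{i=1}^m\sum_{r=0}^{q_i}w_i^rg_i^{(r)}-\mu\in\Sigma^2_{k_0}\Big\}.
\end{equation}
A polynomial lies in $\Sigma^2_{k_0}$ exactly when it equals $z^TWz$ for some
$W\succeq0$, where $z$ lists the monomials of degree at most $k_0/2$. So
\eqref{eq:conic} is an SDP once each $K_i$ is described by linear matrix
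inequalities.

\subsection{Polytopic uncertainty}

Let $(P^p)$ be problem $(P)$ with nonempty compact sets
$\V_i=\{v\in\R^{q_i}_+:A_iv=b_i\}$. Let $(D^p)$ be the SDP obtained from
\eqref{eq:conic} by writing, in place of $w_i\in K_i$,
\begin{equation}\label{eq:poly}
w_i\ge0,\qquad A_i(w_i^1,\ldots,w_i^{q_i})^T=w_i^0b_i .
\end{equation}

Besides exactness, \cite[Theorem 3.1]{JLV} asserts that $(P^p)$ has a solution,
it being understood that its value is finite. For this additional assertion
only, we need a form of the Belousov--Klatte theorem. We include a proof, by the
usual recession argument for theorems of Frank--Wolfe type.

\begin{lemma}[{\bf Finite convex polynomial systems} \cite{BK}]\label{lem:fw}
Let $p_1,\ldots,p_N$ be convex polynomials on $\R^n$. If the system
$p_j(x)\le\varepsilon$, $j=1,\ldots,N$, is solvable for every $\varepsilon>0$,
then it is solvable for $\varepsilon=0$.
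\end{lemma}

\begin{proof}
We use induction on $N$, the case $N=0$ being trivial. Let $x^l$ be a solution
of least norm for $\varepsilon=1/l$. A cluster point of $(x^l)$ solves the
system for $\varepsilon=0$. So we may assume that $\|x^l\|\to\infty$ and, along
a subsequence, $x^l/\|x^l\|\to e$.

For each $y$, convexity gives $\nabla p_j(y)^T(x^l-y)\le1-p_j(y)$, and hence
$\nabla p_j(y)^Te\le0$. The polynomial $t\mapsto\nabla p_j(y+te)^Te$ is thus
nondecreasing and bounded above, so it is constant. This gives
$e^T\nabla^2p_j(y)e=0$, and then $\nabla^2p_j(y)e=0$ because the Hessian is
positive semidefinite. Therefore $\gamma_j:=\nabla p_j(y)^Te\le0$ does not
depend on $y$, and $p_j(y+te)=p_j(y)+t\gamma_j$ for all $y$ and $t$.

If all $\gamma_j$ were zero, $x^l-e$ would be a shorter solution than $x^l$ as
soon as $e^Tx^l>1/2$. So we may assume $\gamma_N<0$. By induction, some $y$
satisfies $p_j(y)\le0$ for $j<N$. Then $y+te$ solves the whole system for large
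$t$.
\end{proof}

\begin{theorem}[{\bf Exactness for polytopes} {\cite[Theorem 3.1]{JLV}}]
If \eqref{eq:slater} holds, then $\inf(P^p)=\max(D^p)$. If this value is
finite, then $(P^p)$ attains it.
\end{theorem}

\begin{proof}
Every point of $K_i$ satisfies \eqref{eq:poly}. Conversely, let
$w_i=(w_i^0,w')$ satisfy \eqref{eq:poly}. If $w_i^0>0$, then
$w'/w_i^0\in\V_i$. If $w_i^0=0$, then $\V_i+\R_+w'\subset\V_i$, so $w'=0$ by
compactness. In both cases $w_i\in K_i$. Hence $(D^p)$ is problem
\eqref{eq:conic}, and Theorem~\ref{thm:main} gives the equality.

Suppose the value $c$ is finite. Since $g_i(x,\cdot)$ is affine, it suffices to
impose the $i$th constraint at the vertices of $\V_i$. Lemma~\ref{lem:fw},
applied to $f-c$ and these finitely many constraint polynomials, gives a
feasible point with $f\le c$.
\end{proof}

\subsection{Restricted ellipsoidal uncertainty}

Let $(P^e)$ be problem $(P)$ with
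\[
\V_i=\{(v',v'')\in\R_+^{t_i}\times\R^{q_i-t_i}:\ \|v'\|\le1,\ \|v''\|\le1\}.
\]
Split $w_i=(w_i^0,w_i',w_i'')$ in the same way. Let $(D^e)$ be obtained from
\eqref{eq:conic} by writing, in place of $w_i\in K_i$,
\begin{equation}\label{eq:ell}
w_i'\ge0,\qquad\|w_i'\|\le w_i^0,\qquad\|w_i''\|\le w_i^0 .
\end{equation}
This is an SDP, since $\|y\|\le\tau$ is equivalent to
$\left(\begin{smallmatrix}\tau I&y\\y^T&\tau\end{smallmatrix}\right)\succeq0$.

\begin{theorem}[{\bf Exactness for restricted ellipsoids}
{\cite[Theorem 3.2]{JLV}}]
If \eqref{eq:slater} holds, then $\inf(P^e)=\max(D^e)$.
\end{theorem}

\begin{proof}
Conditions \eqref{eq:ell} imply $w_i^0\ge0$. For $w_i^0>0$ they say that
$(w_i',w_i'')/w_i^0\in\V_i$, and for $w_i^0=0$ they say that $w_i=0$. So they
describe $K_i$, and Theorem~\ref{thm:main} applies.
\end{proof}

Example~\ref{ex}, which has $t_1=0$, shows that this infimum need not be
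attained.

\section{Conclusion}

We have derived the exact relaxation theorem for robust SOS-convex programs
from Gordan's alternative, by treating the normalized squares in the same way
as the constraints. One convex combination then provides the multipliers, the
scenarios and the sum of squares together.

SOS-convexity enters Theorem~\ref{thm:cert} only through the existence of one
point $u$ with $p(u)\le L(p)$ for all $p\in G\cup\{h\}$. The proof of that
theorem therefore applies unchanged when $G\cup\{h\}$ lies in one of the
possibly nonconvex Jensen classes of \cite[Definition 3.1]{GGL}.

\begin{thebibliography}{99}

\bibitem{BK} E.~G. Belousov and D. Klatte, A Frank--Wolfe type theorem for
convex polynomial programs, \emph{Comput. Optim. Appl.} 22 (2002), 37--48.

\bibitem{Cheney} E.~W. Cheney, \emph{Introduction to Approximation Theory},
McGraw-Hill, New York, 1966.

\bibitem{CFGLW} N.~H. Chieu, J.~W. Feng, W. Gao, G. Li and D. Wu, SOS-convex
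semi-algebraic programs and its applications to robust optimization: a
tractable class of nonsmooth convex optimization, arXiv:1702.02299 (2017).

\bibitem{GI} D. Goldfarb and G. Iyengar, Robust convex quadratically
constrained programs, \emph{Math. Program.} 97 (2003), 495--515.

\bibitem{GGL} F. Guo, Y. Guo and G. Li, Theorems of the alternative and
nonnegativity certificates for systems of Jensen-type polynomials with
universal quantifiers, arXiv:2611.23656 (2026).

\bibitem{HN} J.~W. Helton and J. Nie, Semidefinite representation of convex
sets, \emph{Math. Program.} 122 (2010), 21--64.

\bibitem{JL} V. Jeyakumar and G. Li, A new class of alternative theorems for
SOS-convex inequalities and robust optimization, \emph{Appl. Anal.} 94 (2015),
56--74.

\bibitem{JLV} V. Jeyakumar, G. Li and J. Vicente-P\'erez, Robust SOS-convex
polynomial programs: exact SDP relaxations, arXiv:1307.5386. Theorem numbers
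refer to the revised version of September 28, 2013.

\bibitem{JV} V. Jeyakumar and J. Vicente-P\'erez, SDP duals without duality
gaps for a class of convex minimax programs, arXiv:1307.5151 (2013).

\bibitem{Las} J.~B. Lasserre, Convexity in semialgebraic geometry and
polynomial optimization, \emph{SIAM J. Optim.} 19 (2009), 1995--2014. Theorem
numbers refer to arXiv:0806.3784.

\end{thebibliography}
\end{document}
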